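\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage{geometry}

\newtheorem{assumption}{Assumption}
\newtheorem{setting}{Setting}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Independent subspace analysis under unknown Gaussian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study independent subspace analysis, where a $p$-dimensional observation is a linear mixture of mutually independent random vectors, in the presence of Gaussian noise with unknown covariance. Polynomial-time algorithms for this model are known when all sources are scalar. They rely on cumulant tensors that are diagonal in the source basis, a property that is lost for vector sources. We show that operator scaling of the cumulant slices makes the sources orthogonal, whatever their dimensions and whatever the noise. This leads to Scaled-ISA, a polynomial-time algorithm that recovers the number of sources, their dimensions and their subspaces. It requires that irreducibility of the sources be visible in cumulants of order at most $m$, which holds, for some $m\ge4$, for every irreducible source with sub-exponential tails. The algorithm reaches error $\eps$ from $p^{m/2}+p/\eps^2$ observations, up to logarithms and a polynomial in the largest source dimension and the condition parameters. The second term is minimax optimal, and the first matches the low-degree lower bound for detecting a single source.
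\end{abstract}

\section{Introduction}
Independent subspace analysis (ISA) describes a random vector $X\in\R^p$ as a linear mixture of mutually independent sources, each of which may have several dependent coordinates \citep{cardoso,hyvarinen}. The task is to find the subspace occupied by each source from independent copies of $X$. When all sources are scalar, this is independent component analysis (ICA). We consider the case in which $X$ also contains additive Gaussian noise of unknown covariance. Without noise, whitening makes the source subspaces orthogonal. With noise it does not, and the geometry has to be recovered from cumulants of order three and higher.

Algorithms for this problem are compared through their running time and their sample size. For ICA, polynomial bounds go back to \citet{frieze} and were extended to unknown Gaussian noise by \citet{arora}, \citet{belkin} and \citet{goyal}. For noiseless ICA with nonzero kurtosis, \citet{auddy} show that about $p^2+p/\eps^2$ observations suffice for error $\eps$, and give matching minimax and low-degree lower bounds. Much less is known for vector sources. \citet{theis} proposes joint block diagonalization of cumulant matrices after whitening, without a finite-sample analysis. \citet{vempala} split off a $k$-dimensional independent factor in time $p^{O(k+m)}$, given exact moments of order up to $m$ and exact local optima, and in polynomial time if the other factor is Gaussian. \citet{goyal} leave an efficient algorithm for ISA as an open problem. Appendix~\ref{app:related} reviews further literature.

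We solve this problem for mixing matrices of full column rank, with unknown Gaussian noise and sources of arbitrary dimension. The main obstacle is to find a replacement for whitening. For scalar sources, \citet{arora} and \citet{belkin} use a definite linear combination of slices of the fourth cumulant tensor. Already for a planar source there may be no such combination (Section~\ref{sec:setting}). We apply instead the operator scaling iteration of \citet{gurvits} to the slices. Independence makes this iteration contract towards matrices that orthogonalize the sources. A property of probability distributions, which general tensors do not share, keeps the iterates well conditioned.

The paper makes three contributions.
\begin{enumerate}[(i)]
\item We prove that operator scaling orthogonalizes independent subspaces under unknown Gaussian noise, at a linear rate and with polynomially bounded condition number (Theorem~\ref{thm:scale}).
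\item We give an algorithm for noisy ISA whose cost is polynomial in all source dimensions and which uses $p^{m/2}+p/\eps^2$ observations, up to logarithms and a polynomial in the remaining parameters (Theorem~\ref{thm:main}). To our knowledge, this sample size is new even for noisy ICA.
\item We extend the guarantee, with more observations, to adversarial outliers (Corollary~\ref{cor:robust}).
\end{enumerate}

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. A statement about $\|\cdot\|_*$ is meant for both matrix norms. Symmetric matrices carry the inner product $\langle Y,Y'\rangle=\operatorname{tr}(YY')$ and the Loewner order $\preceq$. The orthogonal projection onto a subspace $\cU$ is $\Pi_\cU$, and $B^+$ is the pseudoinverse of $B$. The transpose $^\top$ never includes complex conjugation. The letter $C$ denotes constants that depend only on the numbers $m$ and $L$ introduced below. Running times refer to real arithmetic with exact spectral decompositions.

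\section{Problem setting}\label{sec:setting}
We observe independent copies of
\begin{equation}\label{eq:model}
X=\mu+\sum_{j=1}^r A_jS_j+\xi\in\R^p ,
\end{equation}
where the sources $S_j\in\R^{d_j}$ and the noise $\xi\sim\mathcal N(0,\Sigma)$ are mutually independent. Put $S=(S_1,\dots,S_r)$, $d=\sum_jd_j$ and $A=[A_1,\dots,A_r]\in\R^{p\times d}$. The term \emph{block diagonal} always refers to the sizes $d_1,\dots,d_r$.

\begin{setting}\label{set:main}
In model \eqref{eq:model}, $p\ge2$ and $r\ge1$. Each source has mean zero, identity covariance and dimension $d_j\le k$, and $\|u^\top S_j\|_{L_\nu}\le L\nu|u|$ for all $u$ and all $\nu\ge1$. Moreover, $\|\operatorname{Cov}X\|\le1$ and $|Ax|\ge\sigma|x|$ for all $x\in\R^d$, where $\sigma\in(0,1]$.
\end{setting}

The bound on $\operatorname{Cov}X$ only fixes the scale, so $\sigma$ accounts for both the conditioning of $A$ and the noise level. The quantities $\mu$, $A$, $\Sigma$, $r$, $d_1,\dots,d_r$ and the laws of the sources are unknown. We allow $k=p$.

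Fix an integer $m\ge4$. Let $\kappa_l(X)$ be the cumulant tensor of order $l$, and let $K_l(X)$ be the same array written as a $p\times p^{l-1}$ matrix. A \emph{slice} is a symmetric matrix obtained by fixing the last $l-2$ indices of $\kappa_l(X)$, for some $3\le l\le m$. On symmetric matrices we define the \emph{cumulant map}
\[
\Phi_X(Y)\coloneqq\sum_{l=3}^m K_l(X)\big(Y\otimes I^{\otimes(l-2)}\big)K_l(X)^\top=\sum_{\text{slices }M}MYM .
\]
It does not depend on $\mu$ or $\Sigma$. For subspaces $\cU,\cV\subseteq\R^{d_j}$, let
\[
w_j(\cU,\cV)\coloneqq\langle\Pi_\cU,\Phi_{S_j}(\Pi_\cV)\rangle=\sum_{\text{slices $M$ of $S_j$}}\|\Pi_\cU M\Pi_\cV\|_F^2 .
\]
This is the squared size of the cumulants that link the directions in $\cU$ to those in $\cV$.

\begin{assumption}[Quantitative irreducibility]\label{ass:irr}
There is $\Delta\in(0,1]$ such that, for all $j\in[r]$,
\begin{enumerate}[i)]
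\item $w_j(\cU,\cU)\ge\Delta^2$ for every one-dimensional subspace $\cU\subseteq\R^{d_j}$;
\item $w_j(\cU,\cV)\ge\Delta^2$ for all nonzero subspaces with $\cU\oplus\cV=\R^{d_j}$.
\end{enumerate}
\end{assumption}

For a scalar source this is the usual ICA condition $\sum_{l=3}^m\kappa_l(S_j)^2\ge\Delta^2$. A spherically symmetric source whose coordinates have excess kurtosis $c\neq0$ satisfies it with $m=4$ and $\Delta=\min\{1,|c|/3\}$, in any dimension. Another example is the planar density proportional to $(1+\frac12\cos4\vartheta)e^{-|x|^2/2}$, where $\vartheta$ is the polar angle. Identifying $\R^2$ with $\mathbb C$, it has $\kappa_3=0$ and $\kappa_4(u,v,s,t)=\frac14\operatorname{Re}(uvst)$, so $m=4$ and $\Delta^2=1/8$ work. All its slices have trace zero, so no linear combination of them is definite.

Call a source $S_j$ \emph{irreducible} if it is not Gaussian and if there are no independent Gaussian vector $\xi'$ and invertible matrix $R$ for which the coordinates of $R(S_j+\xi')$ split into two independent nonempty groups. Without irreducibility the subspaces are in general not identifiable: a Gaussian source can be absorbed into the noise, and a source that splits can, given enough noise, be replaced by two. Assumption~\ref{ass:irr} only quantifies this necessary condition.

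\begin{proposition}\label{prop:irr}
A source as in Setting~\ref{set:main} satisfies Assumption~\ref{ass:irr} for some $m\ge4$ and $\Delta>0$ if and only if it is irreducible.
\end{proposition}

The less obvious part is i), whose proof (Appendix~\ref{app:irr}) uses positivity of the law of the source. The corresponding statement for tensors is false: the cubic form $x^2y$ does not split, yet its second derivative in $y$ vanishes.

Section~\ref{sec:prelim} recalls the tools used to estimate $\Phi_X$, and Section~\ref{sec:alg} describes the algorithm. We analyze it first with exact cumulants (Section~\ref{sec:oracle}) and then with estimated ones (Sections~\ref{sec:errors} and~\ref{sec:complete}).

\subsection{Estimating cumulants from independent copies}\label{sec:prelim}
Fix $l\in\{3,\dots,m\}$, let $\omega=e^{2\pi\mathrm i/l}$, and combine $l$ independent copies of $X$ into $Z=\sum_{a=1}^l\omega^aX^{(a)}$. Cumulants are multilinear and additive over independent summands, so $\kappa_s(Z)=\kappa_s(X)\sum_a\omega^{as}$. This gives the formula of \citet{good},
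\begin{equation}\label{eq:good}
\E Z^{\otimes s}=0\quad(1\le s<l),\qquad \E Z^{\otimes l}=l\,\kappa_l(X).
\end{equation}
From $n$ independent copies of $Z$ we form the unbiased estimate $\hat K_l=\frac1{ln}\sum_{i=1}^nZ_i(Z_i^{\otimes(l-1)})^\top$. With a second, independent estimate $\hat K_l'$ for each $l$, we define $\hat\Phi(Y)$ as the real part of the symmetric part of
\[
\sum_{l=3}^m\hat K_l\big(Y\otimes I^{\otimes(l-2)}\big)(\hat K_l')^\top .
\]
One estimate $\hat\Phi$ uses at most $2m^2n$ observations. It is a self-adjoint linear map, because $\operatorname{tr}(Y'MYM')=\operatorname{tr}(YMY'M')$ for symmetric matrices. We control its error with the following inequality, which follows from the cited theorem by symmetrization and self-adjoint dilation.

\begin{lemma}[\citealp{chen}, Theorem A.1]\label{lem:rosenthal}
Let $M,M_1,\dots,M_n$ be i.i.d.\ complex $a\times b$ matrices, let $v=\max\{\|\E MM^*\|,\|\E M^*M\|\}$ and let $q\ge\max\{2,2\log(a+b)\}$. Then, for an absolute constant $c$,
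\[
\Big(\E\Big\|\frac1n\sum_{i=1}^nM_i-\E M\Big\|^q\Big)^{1/q}\le c\sqrt{qv/n}+c\,q\,n^{1/q-1}\big(\E\|M\|^q\big)^{1/q}.
\]
\end{lemma}

\section{Scaled-ISA algorithm}\label{sec:alg}
The algorithm receives $m,L,k,\sigma,\Delta$, an accuracy $\eps\in(0,1)$ and a failure probability $\eta\in(0,1)$. With a sufficiently large constant $C_0=C_0(m,L)\ge2$, set
\[
\chi=\frac{k}{\sigma\Delta}\log\frac{8p}{\eps\eta},\qquad
\delta=\chi^{-C_0},\qquad
n=\Big\lceil\frac{p^{m/2}+p/\eps^2}{\delta^2}\Big\rceil,\qquad
q=\Big\lceil4m\log\frac p{\delta\eta}\Big\rceil .
\]
Every entry of $\kappa_l(S_j)$ with $l\le m$ is bounded by a constant, so we can fix $\Lambda=Ck^m\ge1$ with $\Phi_{S_j}(I)\preceq\Lambda I$ for all $j$. The remaining parameters are
\begin{gather*}
\theta=(\sigma/2)^{2m},\qquad
\beta=\frac{16\Lambda^2}{\theta\Delta^2\sigma^4},\qquad
h=\frac1{4\Lambda\beta^2},\qquad
\gamma=\frac{h\theta\Delta^2}{(2\beta k)^2},\\
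T_1=\Big\lceil\frac1\theta\log\frac4{\sigma^2\delta}\Big\rceil,\qquad
\tau=\Big\lceil\frac1\gamma\log\frac p\delta\Big\rceil,\qquad
T_2=q\tau,\qquad
T_3=\Big\lceil\log_2\frac1\eps\Big\rceil+1 .
\end{gather*}
For a linear map $\Phi$ and $Q\succ0$, we write $\Phi^Q(Y)\coloneqq Q^{-1/2}\Phi(Q^{-1/2}YQ^{-1/2})Q^{-1/2}$.

Algorithm~\ref{alg:main} has four phases. The first reduces the dimension to $d$. The second finds a matrix $\hat Q$ such that multiplication by $\hat Q^{-1/2}$ makes the source subspaces nearly orthogonal. The third repeatedly averages random matrices until they are nearly scalar on each source subspace, and reads the subspaces off their spectra. The fourth improves these rough estimates to accuracy $\eps$. Each estimate $\hat\Phi$, and each family $(\hat K_l)_l$, is computed from new observations. The maps $\hat\cT_t$ are stored and reused throughout Phase~3. The algorithm stops with failure if a step is undefined.

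\begin{algorithm}[t]
\caption{Scaled-ISA}\label{alg:main}
\begin{algorithmic}
\State \textbf{Phase 1 (reduction)}
\State $O\gets$ orthonormal eigenvectors of $\hat\Phi(I)$ with eigenvalue above $\theta\sigma^4\Delta^2/2$
\State \textbf{Phase 2 (scaling)}, using observations of $O^\top X$
\State $\hat Q\gets I$; repeat $T_1$ times: $\hat Q\gets\hat\Phi(\hat Q^{-1})$
\State \textbf{Phase 3 (separation)}, using observations of $O^\top X$
\State $\hat F\gets(I-h\hat\Phi^{\hat Q}(I))^{1/2}$; start a list of candidates containing $I$
\State for $t\in[T_2]$, draw a new $\hat\Phi$ and define $\hat\cT_t(Y)=\hat FY\hat F+h\hat\Phi^{\hat Q}(Y)$
\For{$12pq$ trials}
\State draw $\Gamma_1,\dots,\Gamma_{2q+2}$, independent standard Gaussian in the space of symmetric matrices
\State $Y^{(i)}\gets\hat\cT_{T_2}\cdots\hat\cT_1\Gamma_i$ for all $i$; \quad $G\gets\sum_i(Y^{(i)})^2$
\State $\Xi\gets G^{-1/2}\big((Y^{(1)})^2+(Y^{(2)})^2\big)G^{-1/2}$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$
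\State whenever $\lambda_a-\lambda_{a+1}\ge\frac1{12q}$, add the projection onto the top $a$ eigenvectors to the list
\EndFor
\State scan the list by increasing rank; keep $\hat P$ if $\|\hat P\hat P'\|\le\frac12$ for all $\hat P'$ kept so far
\State \textbf{Phase 4 (refinement)}, using observations of $X$
\State $\hat U_j\gets$ orthonormal basis of the range of the $j$th kept projection
\State $V=[V_1,V_2,\dots]\gets$ minimizer of $\max_j\|V_j-\hat U_j\|$ subject to $\|V\|\le1$, up to additive error $\delta$
\State $W\gets V^\top\hat Q^{-1/2}O^\top$, with row blocks $W_j$
\For{$T_3$ rounds}
\State draw new $\hat K_3,\dots,\hat K_m$; \quad $H_j\gets\big[\operatorname{Re}\hat K_l\,(W_j^\top)^{\otimes(l-1)}\big]_{l=3}^m$ (side by side) for all $j$
\State $B_j\gets$ leading left singular vectors of $H_j$, as many as $W_j$ has rows
\State $B\gets[B_1,B_2,\dots]$; \quad $W\gets B^+$
\EndFor
\State \Return $B_1,B_2,\dots$
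\end{algorithmic}
\end{algorithm}

\section{Error analysis}
We write $a\lesssim b$ if $a\le(\chi\log(1/\delta))^Cb$, where $C$ does not depend on $C_0$. Thus $q,\Lambda,\beta,1/\theta,1/\gamma,T_1,T_2,T_3\lesssim1$. Since $\chi\ge2$, we have $(\chi\log(1/\delta))^C\delta\le C_0^C2^{2C-C_0}$ for $C_0\ge2C$. Hence a quantity that is $\lesssim\delta$ lies below any given threshold $x$ with $1/x\lesssim1$ once $C_0$ is large. We use this a fixed number of times, and that determines $C_0$.

\subsection{Motivation: Scaled-ISA with oracle cumulants}\label{sec:oracle}
In this section $\Phi_X$ is known, and $A$ is square with singular values in $[\sigma/2,1]$, as it will be after Phase~1. The sources are as in Setting~\ref{set:main} and satisfy Assumption~\ref{ass:irr}. If $D\succ0$ is block diagonal and $Q=ADA^\top$, then $Q^{-1/2}AD^{1/2}$ is an orthogonal matrix. Any such $Q$ can therefore replace the covariance in the whitening step.

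\begin{theorem}\label{thm:scale}
Let $Q_0=I$ and $Q_{t+1}=\Phi_X(Q_t^{-1})$. For all $t\ge0$, the eigenvalues of $Q_t$ and of $A^{-1}Q_tA^{-\top}$ lie in $[1/\beta,\beta]$, and there is a block diagonal $D_t$ with
\[
Q_t\preceq AD_tA^\top\preceq\big(1+4\sigma^{-2}(1-\theta)^t\big)Q_t .
\]
\end{theorem}

\begin{proof}[Proof sketch]
In source coordinates, at least a fraction $\theta$ of the cumulant map erases all off-diagonal blocks, and the rest preserves block diagonal matrices. This gives the contraction. Assumption~\ref{ass:irr}\,i) provides a well-conditioned fixed point, and the iteration cannot move away from it in the Loewner order. The complete proof is in Appendix~\ref{app:oracle}.
\end{proof}

Once the sources are orthogonal, Assumption~\ref{ass:irr} yields a spectral gap that depends on $k$ but not on $p$.

\begin{theorem}\label{thm:gap}
Let $Q=ADA^\top$, where $D$ is block diagonal with eigenvalues in $[1/\beta,2\beta]$. Let $P_j$ be the projection onto the range of $Q^{-1/2}A_j$, and define
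\[
F=(I-h\Phi_X^Q(I))^{1/2},\qquad \cT Y=FYF+h\Phi_X^Q(Y),\qquad \cP Y=\sum_{j=1}^r\frac{\langle P_j,Y\rangle}{d_j}P_j .
\]
Then $F^2\succeq\frac34I$ and $\cT P_j=P_j$. For all symmetric $Y$ and $t\ge0$, we have $\|\cT Y\|_*\le\|Y\|_*$ and $\|\cT^tY-\cP Y\|_F\le(1-\gamma)^t\|Y\|_F$.
\end{theorem}

The proof (Appendix~\ref{app:oracle}) writes $\langle Y,Y-\cT Y\rangle$ as a sum of squared commutators. Within a source, this sum is the Laplacian form of a graph whose cuts are bounded below by Assumption~\ref{ass:irr}\,ii).

\subsection{Accounting for errors in the cumulants}\label{sec:errors}
With $n$ of order $p^{m/2}$, the tensor $\kappa_m(X)$ has far more entries than there are observations. The algorithm only needs the action of the estimates on inputs that are independent of them.

\begin{lemma}\label{lem:conc}
Consider Setting~\ref{set:main}.
\begin{enumerate}[(a)]
\item For every fixed complex matrix $R$ with $p^{l-1}$ rows and at most $p^{m-1}$ columns, with probability at least $1-e^{-q}$,
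\[
\|(\hat K_l-K_l(X))R\|\lesssim\big(\|R\|_F+\sqrt p\,\|R\|\big)/\sqrt n .
\]
\item For every fixed symmetric $Y$, with probability at least $1-3me^{-q}$,
\[
\|\hat\Phi(Y)-\Phi_X(Y)\|_*\lesssim\delta\|Y\|_* .
\]
The same holds for $O^\top X$, for every fixed $O$ with orthonormal columns.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof sketch]
By \eqref{eq:good}, a linear form in $Z^{\otimes(l-1)}$ is a martingale when the sources are revealed one at a time. Its moments therefore do not grow with $p$, and (a) follows from Lemma~\ref{lem:rosenthal}. Part (b) applies (a) to $\hat K_l'$ and then, conditionally, to $\hat K_l$. See Appendix~\ref{app:conc}.
\end{proof}

\subsection{Complete analysis}\label{sec:complete}
Let $W\in\R^{d\times p}$ have row blocks $W_j\in\R^{d_j\times p}$. We call $W$ \emph{admissible} if $\|W\|\le\beta$ and all singular values of every $W_jA_j$ are at least $1/\beta$. We measure how much it mixes different sources by
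\[
\rho(W)\coloneqq\max_{j\in[r]}\sum_{i\ne j}\big(\|W_jA_i\|^2+\|W_iA_j\|^2\big).
\]
The next two lemmas are proved in Appendix~\ref{app:complete}. Both assume Setting~\ref{set:main} and Assumption~\ref{ass:irr}.

\begin{lemma}\label{lem:init}
There is a deterministic $\rho_0$ with $\delta\le\rho_0\lesssim\delta$ such that the following holds with probability at least $1-\eta/2$. Phase~3 keeps exactly $r$ projections and, after relabeling, their ranks are $d_1,\dots,d_r$ and the first matrix $W$ of Phase~4 is admissible with $\rho(W)\le\rho_0$.
\end{lemma}

\begin{lemma}\label{lem:refine}
Let $W$ be fixed and admissible with $\rho(W)\le\rho_0$. With probability at least $1-me^{-q}$, one round of Phase~4 produces $B$ such that $\|B-AD\|\lesssim\rho(W)+\delta\eps$ for an invertible block diagonal $D$, the matrix $B^+$ is admissible, and $\rho(B^+)\le\frac12(\rho(W)+\delta\eps)$.
\end{lemma}

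Together they give the main result.

\begin{theorem}\label{thm:main}
Consider Setting~\ref{set:main} under Assumption~\ref{ass:irr}. Scaled-ISA uses
\[
N\le\Big(\frac k{\sigma\Delta}\log\frac{8p}{\eps\eta}\Big)^C\Big(p^{m/2}+\frac p{\eps^2}\Big)
\]
observations and runs in time polynomial in $N$. With probability at least $1-\eta$, it returns exactly $r$ matrices with orthonormal columns and, after relabeling, $B_j\in\R^{p\times d_j}$ and $\|B-AD\|\le\eps$ for an invertible block diagonal $D$. In particular,
\[
\max_{j\in[r]}\big\|B_jB_j^\top-\Pi_{\operatorname{range}(A_j)}\big\|\le\eps .
\]
\end{theorem}

\begin{proof}
The algorithm draws $2+T_1+T_2+T_3\lesssim1$ estimates, each from at most $2m^2n$ observations. This gives the bound on $N$. Each $\hat K_l$ has at most $p^m\le n^2$ entries, and the only step other than linear algebra is one semidefinite program. The running time is therefore polynomial in $N$.

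By Lemma~\ref{lem:init} and induction on Lemma~\ref{lem:refine}, after $t$ rounds $W$ is admissible with $\rho(W)\le\min\{\rho_0,2^{-t}\rho_0+\delta\eps\}$. The last round starts with $\rho(W)\lesssim\delta\eps$ and returns $\|B-AD\|\lesssim\delta\eps$, which is at most $\eps$. The failure probability is at most $\eta/2+mT_3e^{-q}\le\eta$. Finally, two projections of equal rank satisfy $\|B_jB_j^\top-\Pi\|=\|(I-\Pi)B_j\|$, and for $\Pi=\Pi_{\operatorname{range}(A_j)}$ this is at most $\|B-AD\|$.
\end{proof}

For bounded $k$, $1/\sigma$ and $1/\Delta$, the lower bounds in Appendix~\ref{app:lower} match both terms up to logarithms. The term $p/\eps^2$ is necessary for every estimator. The term $p^{m/2}$ is necessary for low-degree tests, which is evidence, and not a proof, that it is necessary for all efficient algorithms.

\begin{corollary}\label{cor:robust}
Under the same assumptions, a polynomial-time algorithm attains the guarantee of Theorem~\ref{thm:main} from $N\le\chi^Cp^m/\eps^2$ observations, even if an adversary who sees the sample overwrites up to $\eps^2\chi^{-C}N$ of them.
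\end{corollary}

The proof, in Appendix~\ref{app:complete}, replaces the averages $\hat K_l$ by robust means.

\section{Conclusions}
Unknown Gaussian noise does not prevent efficient independent subspace analysis. Operator scaling of the cumulant slices takes the place of whitening, and an averaging process then separates the sources without prior knowledge of their number or individual dimensions. For fixed $m$ and $L$, the cost is polynomial in all other parameters, and the dependence of the sample size on $p$ and $\eps$ matches the lower bounds up to logarithms. The results are theoretical: we have not optimized the exponent of $k/(\sigma\Delta)$, and the parameter values in Section~\ref{sec:alg} are chosen for the proof. Mixing matrices with more columns than rows are not covered.

\begin{thebibliography}{99}
\bibitem[Arora et~al.(2012)]{arora} S.~Arora, R.~Ge, A.~Moitra, and S.~Sachdeva. Provable ICA with unknown Gaussian noise, with implications for Gaussian mixtures and autoencoders. \emph{NeurIPS}, 2012.
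\bibitem[Auddy and Yuan(2023)]{auddy} A.~Auddy and M.~Yuan. Large dimensional independent component analysis: statistical optimality and computational tractability. arXiv:2303.18156, 2023.
\bibitem[Belkin et~al.(2013)]{belkin} M.~Belkin, L.~Rademacher, and J.~Voss. Blind signal separation in the presence of Gaussian noise. \emph{COLT}, 2013.
\bibitem[Cai and Li(2020)]{cai} Y.~Cai and P.~Li. Identification of matrix joint block diagonalization. arXiv:2011.01111, 2020.
\bibitem[Cardoso(1998)]{cardoso} J.-F.~Cardoso. Multidimensional independent component analysis. \emph{ICASSP}, 1998.
\bibitem[Chandra et~al.(2024)]{chandra} P.~Chandra, A.~Garg, N.~Kayal, K.~Mittal, and T.~Sinha. Learning arithmetic formulas in the presence of noise: a general framework and applications to unsupervised learning. \emph{ITCS}, 2024.
\bibitem[Chen et~al.(2012)]{chen} R.~Y.~Chen, A.~Gittens, and J.~A.~Tropp. The masked sample covariance estimator: an analysis using matrix concentration inequalities. \emph{Information and Inference}, 1, 2012.
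\bibitem[Diakonikolas et~al.(2017)]{dks} I.~Diakonikolas, D.~M.~Kane, and A.~Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}, 2017.
\bibitem[Diakonikolas et~al.(2020)]{dkp} I.~Diakonikolas, D.~M.~Kane, and A.~Pensia. Outlier robust mean estimation with subgaussian rates via stability. \emph{NeurIPS}, 2020.
\bibitem[Dudeja and Hsu(2024)]{dudeja} R.~Dudeja and D.~Hsu. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. \emph{Annals of Statistics}, 52, 2024.
\bibitem[Fiedler(1973)]{fiedler} M.~Fiedler. Algebraic connectivity of graphs. \emph{Czechoslovak Mathematical Journal}, 23, 1973.
\bibitem[Frieze et~al.(1996)]{frieze} A.~Frieze, M.~Jerrum, and R.~Kannan. Learning linear transformations. \emph{FOCS}, 1996.
\bibitem[Garg et~al.(2016)]{garg} A.~Garg, L.~Gurvits, R.~Oliveira, and A.~Wigderson. A deterministic polynomial time algorithm for non-commutative rational identity testing. \emph{FOCS}, 2016.
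\bibitem[Garrote-L\'opez and Stephenson(2024)]{garrote} M.~Garrote-L\'opez and M.~Stephenson. Cumulant tensors in partitioned independent component analysis. arXiv:2402.10089, 2024.
\bibitem[Georgiou and Pavon(2015)]{georgiou} T.~T.~Georgiou and M.~Pavon. Positive contraction mappings for classical and quantum Schr\"odinger systems. \emph{Journal of Mathematical Physics}, 56, 2015.
\bibitem[Good(1975)]{good} I.~J.~Good. A new formula for cumulants. \emph{Mathematical Proceedings of the Cambridge Philosophical Society}, 78, 1975.
\bibitem[Goyal et~al.(2014)]{goyal} N.~Goyal, S.~Vempala, and Y.~Xiao. Fourier PCA and robust tensor decomposition. \emph{STOC}, 2014. arXiv:1306.5825.
\bibitem[Gurvits(2004)]{gurvits} L.~Gurvits. Classical complexity and quantum entanglement. \emph{Journal of Computer and System Sciences}, 69, 2004.
\bibitem[Gutch and Theis(2012)]{gutch} H.~W.~Gutch and F.~J.~Theis. Uniqueness of linear factorizations into independent subspaces. \emph{Journal of Multivariate Analysis}, 112, 2012.
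\bibitem[Hastings(2007)]{hastings} M.~B.~Hastings. Random unitaries give quantum expanders. \emph{Physical Review A}, 76, 2007.
\bibitem[Hyv\"arinen and Hoyer(2000)]{hyvarinen} A.~Hyv\"arinen and P.~Hoyer. Emergence of phase- and shift-invariant features by decomposition of natural images into independent feature subspaces. \emph{Neural Computation}, 12, 2000.
\bibitem[Kothari and Steurer(2017)]{kothari} P.~K.~Kothari and D.~Steurer. Outlier-robust moment-estimation via sum-of-squares. arXiv:1711.11581, 2017.
\bibitem[Kunisky et~al.(2019)]{kunisky} D.~Kunisky, A.~S.~Wein, and A.~S.~Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636, 2019.
\bibitem[Maehara and Murota(2011)]{maehara} T.~Maehara and K.~Murota. Algorithm for error-controlled simultaneous block-diagonalization of matrices. \emph{SIAM Journal on Matrix Analysis and Applications}, 32, 2011.
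\bibitem[Ribot et~al.(2025)]{ribot} A.~Ribot, A.~Seigal, and P.~Zwiernik. Beyond independent component analysis: identifiability and algorithms. arXiv:2510.07525, 2025.
\bibitem[Rio(2009)]{rio} E.~Rio. Moment inequalities for sums of dependent random variables under projective conditions. \emph{Journal of Theoretical Probability}, 22, 2009.
\bibitem[Schramm and Steurer(2017)]{schramm} T.~Schramm and D.~Steurer. Fast and robust tensor decomposition with applications to dictionary learning. \emph{COLT}, 2017.
\bibitem[Theis(2006)]{theis} F.~J.~Theis. Towards a general independent subspace analysis. \emph{NeurIPS}, 2006.
\bibitem[Vempala and Xiao(2011)]{vempala} S.~Vempala and Y.~Xiao. Structure from local optima: factoring distributions and learning subspace juntas. arXiv:1108.3329, 2011.
\end{thebibliography}

\appendix
\section{Further related works}\label{app:related}
\paragraph{Independent subspaces}
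Uniqueness of the decomposition into irreducible factors in the noiseless model is due to \citet{theis} and \citet{gutch}. \citet{garrote} study identifiability from generic cumulant tensors, and \citet{ribot} study relaxations of independence between scalar sources. \citet{kothari} give an outlier-robust algorithm for ICA. The plan of a spectral initialization followed by a fixed-point refinement is used for ICA by \citet{auddy}. Phase~4 is a block version of such a refinement that does not require orthogonal sources.

\paragraph{Joint block diagonalization}
Finding blocks from a random matrix that nearly commutes with a given family is the method of \citet{maehara}. \citet{cai} and \citet{chandra} treat non-orthogonal decompositions, with guarantees that depend on the conditioning of an auxiliary linear system. Our assumption concerns only the cumulants of each source, and the required conditioning is derived from it. The step from cuts to a spectral gap in Theorem~\ref{thm:gap} is the argument of \citet{fiedler}, applied in an eigenbasis as in the quantum Cheeger inequality of \citet{hastings}. Isolating one component through a random eigenvalue gap of order $1/\log p$ is familiar from tensor decomposition \citep{schramm}.

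\paragraph{Operator scaling}
The iteration in Phase~2 is due to \citet{gurvits}, and its complexity was analyzed by \citet{garg}. \citet{georgiou} study such iterations through the Loewner order and the Hilbert metric. The additions here are the contraction towards the hidden block structure and the bound on the condition number that follows from Assumption~\ref{ass:irr}\,i).

\section{Error analysis: proofs}
\subsection{Irreducible sources}\label{app:irr}
\begin{proof}[Proof of Proposition~\ref{prop:irr}]
A Gaussian source violates i). If $R(S_j+\xi')$ splits into two independent groups, the spans of the corresponding rows of $R$ violate ii). Conversely, let $S_j$ be irreducible. By the tail bound, its cumulant generating function $\psi$ is analytic near zero.

We first show that for every unit vector $u$ there is $l\ge3$ with $\kappa_l(u,u,\cdot)\ne0$. Suppose not. Write $S_j=(S',S'')$, where $S'=u^\top S_j$ and $S''$ is the component in $u^\perp$. Then $\partial_y^2\psi(y,x)=1$ near zero, so
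\[
\psi(y,x)=y^2/2+y\,g(x)+f(x),\qquad g(0)=0,\quad\nabla g(0)=\operatorname{Cov}(S',S'')=0 .
\]
For small $x$, the Laplace transform in $y$ identifies the measure $\E[e^{x^\top S''};S'\in\cdot\,]$ as $e^{f(x)}\mathcal N(g(x),1)$. In particular $S'$ is standard Gaussian, and for Lebesgue almost every $s$,
\[
\log\E\big[e^{x^\top S''}\mid S'=s\big]=f(x)-g(x)^2/2+s\,g(x).
\]
Fix small $x,x'$. By the conditional Cauchy--Schwarz inequality, the right-hand side at $(x+x')/2$ is at most the average of its values at $x$ and $x'$, for almost every $s$. Letting $s\to\pm\infty$ gives $g((x+x')/2)=(g(x)+g(x'))/2$. So $g$ is affine, hence zero, and $S'$ is a Gaussian variable independent of $S''$. This contradicts irreducibility.

Next, suppose that $\cU\oplus\cV=\R^{d_j}$ is nontrivial and that $\kappa_l(u,v,\cdot)=0$ for all $l\ge3$, $u\in\cU$ and $v\in\cV$. Use coordinates given by bases of $\cU$ and $\cV$, and add a Gaussian vector that cancels the covariance between the two groups. This is possible if the diagonal blocks of its covariance are large enough. All mixed cumulants then vanish, so the groups are independent, again a contradiction.

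Finally, consider the compact set of pairs $(\cU,\cV)$ of nonzero subspaces that either are the same line or have dimensions adding up to $d_j$. Each pair is complementary or has a line in common, and $w_j$ is monotone in both arguments. Hence $w_j(\cU,\cV)>0$ for some $m$. As $w_j$ is continuous in the pair and nondecreasing in $m$, compactness gives one $m$ and one $\Delta>0$ for all pairs.
\end{proof}

\subsection{Oracle cumulants}\label{app:oracle}
A map $\mathcal M(Y)=\sum_aM_aYM_a$ with symmetric $M_a$ is self-adjoint and preserves the Loewner order. It also satisfies
\begin{equation}\label{eq:norm}
\|\mathcal M(Y)\|_*\le\|\mathcal M(I)\|\,\|Y\|_* .
\end{equation}
For the operator norm, apply $\mathcal M$ to $-\|Y\|I\preceq Y\preceq\|Y\|I$. For the Frobenius norm, use $|\langle Y,\mathcal M(Y)\rangle|\le\sum_a\|M_aY\|_F^2$. We call $\mathcal M$ a \emph{block map} if the $M_a$ can be chosen block diagonal.

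By independence, each slice of $S$ is supported on a single diagonal block. Hence
\begin{equation}\label{eq:PhiS}
\Phi_S(Y)=\operatorname{diag}\big(\Phi_{S_1}(Y_{11}),\dots,\Phi_{S_r}(Y_{rr})\big),\qquad \Delta^2I\preceq\Phi_S(I)\preceq\Lambda I ,
\end{equation}
where the lower bound follows from Assumption~\ref{ass:irr}\,i). Let $A$, square or not, have singular values in $[\sigma/2,1]$. Since $K_l(X)=AK_l(S)(A^\top)^{\otimes(l-1)}$,
\begin{equation}\label{eq:Psi}
\Phi_X(Y)=A\Psi(A^\top YA)A^\top,\qquad
\Psi(Y)\coloneqq\sum_{l=3}^mK_l(S)\big(Y\otimes(A^\top A)^{\otimes(l-2)}\big)K_l(S)^\top .
\end{equation}
For $v\in\R^{d^{l-2}}$ we have $K_l(S)(Y\otimes vv^\top)K_l(S)^\top=MYM$, where $M=\kappa_l(S)(\cdot,\cdot,v)$ is symmetric and block diagonal. Moreover, $\theta I\preceq(A^\top A)^{\otimes(l-2)}\preceq I$. Decomposing positive semidefinite matrices into rank-one terms shows that
\begin{equation}\label{eq:blockmaps}
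\Psi,\qquad\Psi_1\coloneqq\Psi-\theta\Phi_S\qquad\text{and}\qquad\Phi_S-\Psi\qquad\text{are block maps.}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:scale}]
Put $\bar Q_t=A^{-1}Q_tA^{-\top}$. By \eqref{eq:Psi}, $\bar Q_{t+1}=\Psi(\bar Q_t^{-1})$, and $I\preceq\bar Q_0\preceq4\sigma^{-2}I$. Let $a=\sqrt\theta\Delta$.

\emph{A fixed point.} Consider $f(R)=\frac12\langle R,\Psi(R)\rangle-\log\det R$ on block diagonal matrices $R\succ0$. Write $R=\sum_i\lambda_iu_iu_i^\top$ with each $u_i$ in a single block. By \eqref{eq:blockmaps} and Assumption~\ref{ass:irr}\,i),
\begin{equation}\label{eq:coercive}
u_i^\top\Psi(R)u_i\ge\theta\lambda_i\,u_i^\top\Phi_S(u_iu_i^\top)u_i\ge a^2\lambda_i .
\end{equation}
Thus $f(R)\ge\sum_i(a^2\lambda_i^2/2-\log\lambda_i)$, and $f$ attains its minimum. At a minimizer, $\Psi(R)-R^{-1}$ is block diagonal and orthogonal to all symmetric block diagonal matrices, so it is zero. Then $Q_*=R^{-1}$ satisfies $Q_*=\Psi(Q_*^{-1})$. By \eqref{eq:coercive}, $1/\lambda_i\ge a^2\lambda_i$, that is, $R\preceq I/a$. Consequently $aI\preceq Q_*=\Psi(R)\preceq(\Lambda/a)I$.

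\emph{Boundedness.} With $c=4\Lambda/(a\sigma^2)=\sqrt\beta$, we have $c^{-1}Q_*\preceq\bar Q_0\preceq cQ_*$. Inverting and applying $\Psi$ reproduces these two inequalities, so they hold for every $\bar Q_t$. The eigenvalues of $\bar Q_t$ and $Q_t$ therefore lie in $[a\sigma^2/(4c),c\Lambda/a]\subseteq[1/\beta,\beta]$.

\emph{Contraction.} Suppose that $\bar Q_t\preceq D_t\preceq(1+b)\bar Q_t$ with $D_t$ block diagonal. For $t=0$ this holds with $D_0=4\sigma^{-2}I$ and $b=4\sigma^{-2}$. Let $Y=\bar Q_t^{-1}$ and $D'=(1+b)D_t^{-1}$, so that $Y\preceq D'\preceq(1+b)Y$. The matrix
\[
D_{t+1}\coloneqq\theta\Phi_S(Y)+\Psi_1(D')
\]
is block diagonal by \eqref{eq:PhiS} and \eqref{eq:blockmaps}. Since $\Psi(Y)\preceq\Phi_S(Y)$, we have $\Psi_1(Y)\preceq(1-\theta)\Psi(Y)$. Therefore
\[
\bar Q_{t+1}=\Psi(Y)\preceq D_{t+1}\preceq\Psi(Y)+b\Psi_1(Y)\preceq\big(1+(1-\theta)b\big)\bar Q_{t+1}.
\]
Induction and conjugation by $A$ finish the proof.
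\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
We use the orthonormal basis formed by the columns of $Q^{-1/2}AD^{1/2}$. In this basis the $P_j$ are the coordinate projections onto the blocks, and $\Phi_X^Q=\Psi^D$ by \eqref{eq:Psi}. We have $h\Psi^D(I)\preceq h\Lambda\beta^2I=I/4$, so $F$ is block diagonal with $F^2\succeq\frac34I$. Hence $\cT Y=\sum_aM_aYM_a$ is a block map with $\sum_aM_a^2=I$. This gives $\cT P_j=P_j$ and, by \eqref{eq:norm}, $\|\cT Y\|_*\le\|Y\|_*$. Also $\langle Y,\cT Y\rangle\ge(\frac34-\frac14)\|Y\|_F^2\ge0$. It remains to prove
\begin{equation}\label{eq:poincare}
\langle Y,Y-\cT Y\rangle\ge\gamma\|Y-\cP Y\|_F^2 .
\end{equation}

Let $\mathcal S_j$ be the family of matrices $D^{-1/2}MD^{-1/2}$, where $M$ runs over the slices of $S_j$, placed in block $j$. By \eqref{eq:blockmaps}, the $M_a$ can be chosen to include $\sqrt{h\theta}\,M$ for all $M\in\bigcup_j\mathcal S_j$. Therefore
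\begin{align}
\langle Y,Y-\cT Y\rangle&=\frac12\sum_a\|M_aY-YM_a\|_F^2\notag\\
&\ge h\theta\sum_j\sum_{M\in\mathcal S_j}\Big(\sum_{i\ne j}\|MY_{ji}\|_F^2+\frac12\|MY_{jj}-Y_{jj}M\|_F^2\Big).\label{eq:comm}
\end{align}
For every subspace $\cU$ we have $D^{-1/2}\Pi_\cU D^{-1/2}\succeq\Pi_{D^{-1/2}\cU}/(2\beta)$. So $\mathcal S_j$ satisfies both parts of Assumption~\ref{ass:irr} with $\Delta'=\Delta/(2\beta)$. Part i) gives $\sum_{M\in\mathcal S_j}M^2\succeq\Delta'^2I_{d_j}$, so the off-diagonal terms for block $j$ add up to at least $\Delta'^2\sum_{i\ne j}\|Y_{ji}\|_F^2$.

For the diagonal terms, let $Y_{jj}$ have eigenvalues $y_1\le\dots\le y_{d_j}$ with mean $\bar y$ and eigenvectors $u_a$. Put $w_{ab}=\sum_{M\in\mathcal S_j}(u_a^\top Mu_b)^2$. By part ii), the diagonal terms add up to
\[
\sum_{a<b}w_{ab}(y_b-y_a)^2\ge\sum_{c<d_j}(y_{c+1}-y_c)^2\sum_{a\le c<b}w_{ab}\ge\frac{\Delta'^2}{k}(y_{d_j}-y_1)^2\ge\frac{\Delta'^2}{k^2}\|Y_{jj}-\bar yI\|_F^2 .
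\]
Inserting both bounds in \eqref{eq:comm} proves \eqref{eq:poincare}.
\end{proof}

\subsection{Accounting for errors in the cumulants}\label{app:conc}
\begin{lemma}\label{lem:chaos}
For $1\le s\le l$, $2\le\nu\le2q$ and $v\in\mathbb C^{p^s}$, we have $\|v^\top(Z^{\otimes s}-\E Z^{\otimes s})\|_{L_\nu}\lesssim|v|$.
\end{lemma}

\begin{proof}
The matrix $\bar A=[A,\Sigma^{1/2}]$ satisfies $\bar A\bar A^\top=\operatorname{Cov}X$, so $\|\bar A\|\le1$. We can write $Z=\bar A\zeta$, where $\zeta$ has independent blocks $\zeta_1,\zeta_2,\dots$ of size at most $k$, one for each source and one for each standard Gaussian coordinate of the noise. By \eqref{eq:good}, $\E\zeta_b^{\otimes t}=0$ for $1\le t<l$. Replacing $v$ by $(\bar A^\top)^{\otimes s}v$, it suffices to treat $\zeta$. Let $c_s$ be the best constant in the claimed inequality for $\zeta$, and put $c_0=1$.

For a block $b$ and a nonempty $\cJ\subseteq[s]$, let $v_{b,\cJ}$ retain those entries of $v$ whose indices lie in block $b$ at the positions in $\cJ$, and in earlier blocks at all other positions. These parts partition the entries of $v$. Put $x_{b,\cJ}=v_{b,\cJ}^\top(\zeta^{\otimes s}-\E\zeta^{\otimes s})$. For fixed $\cJ$, this is a martingale difference sequence in $b$. Indeed, if $|\cJ|<l$ then $\E\zeta_b^{\otimes|\cJ|}=0$, and if $|\cJ|=l$ then $x_{b,\cJ}$ is a centered function of $\zeta_b$ alone.

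Expand $v_{b,\cJ}^\top\zeta^{\otimes s}$ into at most $k^{|\cJ|}$ monomials in $\zeta_b$. By H\"older's inequality each has $L_\nu$ norm at most $(C\nu)^{|\cJ|}$. Each is independent of its coefficient, which is either constant or a mean-zero linear form in $\zeta^{\otimes(s-|\cJ|)}$. By Cauchy--Schwarz,
\[
\|x_{b,\cJ}\|_{L_\nu}\le2(C\nu\sqrt k)^{|\cJ|}c_{s-|\cJ|}|v_{b,\cJ}| .
\]
Real martingale differences satisfy $\|\sum_bx_b\|_{L_\nu}^2\le(\nu-1)\sum_b\|x_b\|_{L_\nu}^2$ \citep{rio}. Applying this to real and imaginary parts gives
\[
c_s\le4\sqrt\nu\sum_{\emptyset\ne\cJ\subseteq[s]}(C\nu\sqrt k)^{|\cJ|}c_{s-|\cJ|}.
\]
Since $s\le m$, induction yields $c_s\lesssim1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
(a) Let $y=R^\top Z^{\otimes(l-1)}$ and $M=Zy^\top$, so that $l\hat K_lR$ is an average of $n$ copies of $M$. Lemma~\ref{lem:chaos}, \eqref{eq:good} and Minkowski's inequality give, for complex unit vectors $u,v$,
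\[
\|u^\top Z\|_{L_{2q}}\lesssim1,\quad\||Z|\|_{L_{2q}}\lesssim\sqrt p,\quad\|v^\top y\|_{L_{2q}}\lesssim\|R\|,\quad\||y|\|_{L_{2q}}\lesssim\|R\|_F .
\]
By Cauchy--Schwarz,
\[
\|\E MM^*\|\lesssim\|R\|_F^2,\qquad\|\E M^*M\|\lesssim p\|R\|^2,\qquad(\E\|M\|^q)^{1/q}\lesssim\sqrt p\,\|R\|_F .
\]
As $q\ge4$ and $n\ge p^2$, we have $n^{1/q-1}\sqrt p\le n^{-1/2}$. Lemma~\ref{lem:rosenthal} and Markov's inequality for the $q$th moment prove (a).

(b) Fix $l$, drop it from the notation, and let $\tilde Y=Y\otimes I^{\otimes(l-2)}$. Then
\[
\hat K\tilde Y(\hat K')^\top-K\tilde YK^\top=(\hat K-K)\tilde Y(\hat K')^\top+\big((\hat K'-K)\tilde YK^\top\big)^\top .
\]
The matrices $\tilde Y(\hat K')^\top$ and $\tilde YK^\top$ have $p$ columns, so their Frobenius norms are at most $\sqrt p$ times their operator norms. Apply (a) to both terms, conditioning on $\hat K'$ for the first. Since $\|K\|\le\sqrt\Lambda$, the difference has operator norm $\lesssim\sqrt{p/n}\,(\|Y\|+\|(\hat K'-K)\tilde Y\|)$. A third application of (a) gives $\|(\hat K'-K)\tilde Y\|\lesssim p^{(l-2)/2}\|Y\|_F/\sqrt n$. Taking real and symmetric parts does not increase the norm. Summing over $l$,
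\[
\|\hat\Phi(Y)-\Phi_X(Y)\|\lesssim\Big(\frac p{\sqrt n}+\frac{p^{m/2}}n\Big)\frac{\|Y\|_F}{\sqrt p}\le\frac{2\delta\|Y\|_F}{\sqrt p}.
\]
Both claims follow because $\|\cdot\|_F\le\sqrt p\,\|\cdot\|$. The vector $O^\top X$ is again of the form \eqref{eq:model} with covariance at most $I$, and we have used only lower bounds on $n$ and $q$. So the same proof applies to it, with its own dimension in place of $p$.
\end{proof}

\subsection{Complete analysis}\label{app:complete}
We use standard perturbation bounds: Weyl's inequality, the Davis--Kahan theorem, and the fact that the inverse and the square root are Lipschitz in operator norm, with constant $\lesssim1$, on positive definite matrices whose inverses have norm $\lesssim1$.

\begin{proof}[Proof of Lemma~\ref{lem:init}]
Let $\delta_0\lesssim\delta$ be the factor in Lemma~\ref{lem:conc}(b). We assume that this bound holds for every evaluation of an estimate $\hat\Phi$ named below, and that every scalar Gaussian variable named below is within $\sqrt{2q}$ standard deviations of zero. Step~7 bounds the probability that this fails.

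\emph{Step 1: reduction.} By \eqref{eq:PhiS}--\eqref{eq:blockmaps}, $\Phi_X(I)=A\Psi(A^\top A)A^\top$ has the same range as $A$, and its nonzero eigenvalues are at least $\theta\sigma^4\Delta^2$. Hence $O$ has exactly $d$ columns and $\|OO^\top-\Pi_{\operatorname{range}(A)}\|\lesssim\delta$. The square matrix $A'=O^\top A$ then has singular values in $[\sigma/2,1]$, and Section~\ref{sec:oracle} applies to $O^\top X$. In Steps~2--5, $\Phi$ denotes the cumulant map of $O^\top X$.

\emph{Step 2: scaling.} Let $Q_t$ be the iterates of Theorem~\ref{thm:scale} and $\hat Q_t$ those of Phase~2. Put $\delta_1=2e^2\beta^2\delta_0$, so that $T_1\delta_1\le1$. We claim that
\[
e^{-t\delta_1}Q_t\preceq\hat Q_t\preceq e^{t\delta_1}Q_t\qquad(0\le t\le T_1).
\]
If this holds at $t$, then $\Phi(\hat Q_t^{-1})$ lies between $e^{-t\delta_1}Q_{t+1}$ and $e^{t\delta_1}Q_{t+1}$, and its eigenvalues are at least $1/(e\beta)$. The estimation error is at most $\delta_0\|\hat Q_t^{-1}\|\le e\beta\delta_0$. So $\hat Q_{t+1}$ lies between $(1\pm\delta_1/2)\Phi(\hat Q_t^{-1})$, which gives the claim at $t+1$.

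Let $D=D_{T_1}$ and $Q=A'DA'^\top$. By the choice of $T_1$, we have $Q_{T_1}\preceq Q\preceq(1+\delta)Q_{T_1}$. Hence $D$ has eigenvalues in $[1/\beta,2\beta]$ and $\|\hat Q^{-1/2}-Q^{-1/2}\|\lesssim\delta$. Let $F,\cT,\cP$ and $P_j$ be as in Theorem~\ref{thm:gap} for this $Q$.

\emph{Step 3: products of the estimated maps.} By Step~2 and \eqref{eq:norm}, each evaluation satisfies $\|\hat\Phi^{\hat Q}(Y)-\Phi^Q(Y)\|_*\lesssim\delta\|Y\|_*$. In particular $\|\hat F-F\|\lesssim\delta$. Each evaluation of $\hat\cT_t$ therefore satisfies $\|\hat\cT_tY-\cT Y\|_*\le\delta_2\|Y\|_*$ for some $\delta_2\lesssim\delta$. As $\cT$ does not increase either norm, applying $s\le T_2$ distinct maps $\hat\cT_t$ in succession to $Y$ gives a matrix within distance
\begin{equation}\label{eq:telescope}
\big((1+\delta_2)^s-1\big)\|Y\|_*\le\delta_3\|Y\|_*,\qquad\delta_3\coloneqq2T_2\delta_2\lesssim\delta,
\end{equation}
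of $\cT^sY$.

\emph{Step 4: averaging a random matrix.} Let $\Gamma$ be one of the Gaussian matrices and let $Y_t=\hat\cT_t\cdots\hat\cT_1\Gamma$. We have $\cP\Gamma=\sum_jg_jP_j/\sqrt{d_j}$ with independent standard Gaussian $g_j$, so $\|\cP\Gamma\|\le\sqrt{2q}$. Bounding the coordinates of $\Gamma$ gives $\|\Gamma\|\le p\sqrt{2q}$.

The maps $\hat\cT_t$ are self-adjoint, so
\[
\langle P_j,Y_t-\Gamma\rangle=\langle\hat\cT_1\cdots\hat\cT_tP_j-P_j,\Gamma\rangle .
\]
Given the observations, this is a centered Gaussian variable. Its standard deviation is at most $\delta_3\sqrt{d_j}$, by \eqref{eq:telescope} in Frobenius norm for the reversed product. Hence $\|\cP Y_t-\cP\Gamma\|\le\delta_3\sqrt{2q}$ for all $t\le T_2$.

By Theorem~\ref{thm:gap} and the choice of $\tau$, $\|\cT^\tau Y-\cP Y\|\le\delta\|Y\|$ for all symmetric $Y$. Together with \eqref{eq:telescope} in operator norm, this gives $\|Y_{t+\tau}-\cP Y_t\|\le(\delta+\delta_3)\|Y_t\|$. So $x_t=\|Y_t-\cP\Gamma\|$ satisfies
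\[
x_{t+\tau}\le(\delta+\delta_3)\big(x_t+\sqrt{2q}\big)+\delta_3\sqrt{2q}.
\]
Here $\delta+\delta_3\le1/2$, $x_0\le2p\sqrt{2q}$ and $2^{-q}p\le\delta$. After $q$ such steps,
\begin{equation}\label{eq:flow}
\Big\|Y_{T_2}-\sum_jg_jP_j/\sqrt{d_j}\Big\|\lesssim\delta .
\end{equation}

\emph{Step 5: the candidates.} In a given trial, let $g_{ij}$ be the coefficient in \eqref{eq:flow} for $\Gamma_i$, and put $G_j=\sum_{i=1}^{2q+2}g_{ij}^2$. Since $\mathbb P(G_j<1)\le2^{-q-1}/(q+1)!\le e^{-q}$, we may assume $G_j\ge1$ for all $j$. Then $\sum_jG_jP_j/d_j\succeq I/k$, and \eqref{eq:flow} gives
\[
\Big\|\Xi-\sum_jz_jP_j\Big\|\lesssim\delta,\qquad z_j\coloneqq\frac{g_{1j}^2+g_{2j}^2}{G_j}.
\]
If $\Xi$ has an eigenvalue gap of at least $1/(12q)$, then $\sum_jz_jP_j$ has a gap of at least $1/(24q)$ at the same position. Every candidate is therefore within distance $\lesssim\delta$ of a projection $\sum_{j\in\cJ}P_j$ of the same rank, for some nonempty $\cJ\subseteq[r]$.

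We next show that every singleton $\cJ$ occurs. For $r=1$ the identity is such a candidate, so let $r\ge2$. The $z_j$ are independent $\operatorname{Beta}(1,q)$ variables, so $z_j=1-e^{-E_j/q}$ with independent standard exponential $E_j$. Fix $j$. The event that $E_j\ge\log p+1$ and $E_i\le\log p$ for all $i\ne j$ has probability at least $(ep)^{-1}(1-1/p)^{p-1}\ge1/(12p)$. On this event,
\[
z_j-\max_{i\ne j}z_i\ge e^{-(\log p)/q}\big(1-e^{-1/q}\big)\ge\frac1{6q},
\]
and the trial produces a candidate with $\cJ=\{j\}$. The probability that this event occurs in none of the $12pq$ trials is at most $e^{-q}$.

Two candidates satisfy $\|\hat P\hat P'\|\le1/2$ exactly when their index sets are disjoint. A candidate with $|\cJ|\ge2$ is scanned after a candidate $\{j\}$ with $j\in\cJ$. By then some kept candidate contains $j$, so it is rejected. The algorithm thus keeps exactly one projection $\hat P_j$ for each $j$, and $\|\hat P_j-P_j\|\lesssim\delta$.

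\emph{Step 6: the matrix $W$.} Choose orthonormal bases $U_j$ of the ranges of the $P_j$ with $\|U_j-\hat U_j\|\lesssim\delta$. The orthogonal matrix $U=[U_1,\dots,U_r]$ is feasible for the program defining $V$, so $\max_j\|V_j-U_j\|\le\delta_4$ for some $\delta_4\lesssim\delta$. Then $\|V^\top U\|\le1$, and the diagonal blocks of $V^\top U$ are within $\delta_4$ of the identity. In the $j$th block row, and likewise in the $j$th block column, the off-diagonal blocks therefore have total squared Frobenius norm at most $d_j-d_j(1-\delta_4)^2\le2k\delta_4$.

We have $Q^{-1/2}A'=UD'$, where $D'$ is block diagonal with the singular values of $D^{-1/2}$. Hence $\|WA-V^\top UD'\|\lesssim\delta$. A block row or column of this difference has rank at most $k$, so its Frobenius norm is also $\lesssim\delta$. It follows that $\rho(W)\lesssim\delta$. Moreover, $\|W\|\le\sqrt{e\beta}$, and the singular values of $W_jA_j$ are at least $1/(2\sqrt\beta)$. Since $\beta\ge16$, the matrix $W$ is admissible.

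\emph{Step 7: probability.} Each evaluation above applies an estimate to an input that is independent of the observations used for it. This includes the reversed products in Step~4, where the input of $\hat\cT_s$ depends only on $O$, $\hat Q$, $\hat F$ and $\hat\cT_{s+1},\dots,\hat\cT_t$. We have used $\lesssim p^3$ events, each with failure probability $\lesssim e^{-q}\le\delta\eta/p^3$. The total is $\lesssim\delta\eta$, and hence at most $\eta/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:refine}]
The matrix $R_l=[(W_j^\top)^{\otimes(l-1)}]_{j=1}^r$ consists of at most $pk^{m-2}$ columns of $(W^\top)^{\otimes(l-1)}$. Thus $\|R_l\|\le\beta^m$ and $\|R_l\|_F\lesssim\sqrt p$. By Lemma~\ref{lem:conc}(a), with probability at least $1-me^{-q}$,
\begin{equation}\label{eq:refnoise}
\|(\hat K_l-K_l(X))R_l\|\lesssim\sqrt{p/n}\le\delta\eps\qquad(3\le l\le m).
\end{equation}
With exact cumulants, $H_j$ would equal $\sum_iA_iJ_{ij}$, where
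\[
J_{ij}\coloneqq\big[K_l(S_i)\big((W_jA_i)^\top\big)^{\otimes(l-1)}\big]_{l=3}^m .
\]
Admissibility and \eqref{eq:PhiS} give $J_{jj}J_{jj}^\top\succeq\beta^{-2m}\Delta^2I$. For $i\ne j$ we have $\|W_jA_i\|\le1$ and $l-1\ge2$, so $\|J_{ij}\|\le\sqrt\Lambda\,\|W_jA_i\|^2$. All row and column sums of these off-diagonal block norms are at most $\sqrt\Lambda\,\rho(W)$. By the Schur test, the off-diagonal part of $(J_{ij})$ has operator norm at most $\sqrt\Lambda\,\rho(W)$. With \eqref{eq:refnoise},
\[
[H_1,\dots,H_r]=A\operatorname{diag}(J_{11},\dots,J_{rr})+E,\qquad\|E\|\lesssim\rho(W)+\delta\eps\lesssim\delta .
\]
The $d_j$th singular value of $H_j$ is thus at least $\sigma\Delta\beta^{-m}/2$. By the singular value decomposition, $B_j=H_jG_j$ for a matrix $G_j$ with $\|G_j\|\lesssim1$. With $D=\operatorname{diag}(J_{jj}G_j)$ we obtain
\[
f\coloneqq\|B-AD\|=\|E\operatorname{diag}(G_j)\|\lesssim\rho(W)+\delta\eps .
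\]

Since $B_j$ has orthonormal columns, the singular values of $A_jJ_{jj}G_j$ lie in $[1-f,1+f]$. Those of $D$ then lie in $[1/2,2/\sigma]$, and those of $B$ are at least $\sigma/2-f\ge\sigma/4$. Hence $\|B^+\|\le4/\sigma\le\beta$ and
\[
\|B^+A-D^{-1}\|=\|B^+(AD-B)D^{-1}\|\le8f/\sigma .
\]
The diagonal blocks of $B^+A$ have singular values at least $\sigma/4\ge1/\beta$, so $B^+$ is admissible. Finally, $\rho(B^+)\le2k(8f/\sigma)^2\lesssim\delta(\rho(W)+\delta\eps)$, which is at most $\frac12(\rho(W)+\delta\eps)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:robust}]
We use the following result of \citet{dkp}. Suppose we have $n'$ draws from a law on $\R^b$ with covariance at most $v^2I$, of which a fraction $\alpha$ has been overwritten, and that $\alpha+q/n'$ is below an absolute constant. Then a polynomial-time algorithm estimates the mean with error $O(v\sqrt{\alpha+(b\log b+q)/n'})$ with probability at least $1-e^{-q}$.

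Take $n'=\lceil qp^m/(\delta\eps)^2\rceil$ and $N=mn'$, and let at most $(\delta\eps)^2N$ observations be overwritten. For each $l$, form $n'$ copies of $\operatorname{Re}Z^{\otimes l}/l$ from disjoint groups of observations. At most a fraction $m(\delta\eps)^2$ of them is affected. Their mean is $\kappa_l(X)$, and $v\lesssim1$ by Lemma~\ref{lem:chaos} with $s=l$. After symmetrizing the estimated tensor, we obtain $\tilde K_l$ with $\|\tilde K_l-K_l(X)\|_F\lesssim\delta\eps$.

Run Algorithm~\ref{alg:main} with $\tilde K_l$ in place of every $\hat K_l$ and $\hat K_l'$, using $O^\top\tilde K_lO^{\otimes(l-1)}$ in Phases~2 and~3. Then $\|\hat\Phi(Y)-\Phi(Y)\|_F\lesssim\delta\|Y\|$ for all $Y$ simultaneously, and $\|(\tilde K_l-K_l(X))R_l\|\lesssim\delta\eps$ for all admissible $W$. The proofs of Lemmas~\ref{lem:init} and~\ref{lem:refine} use only these two bounds, self-adjointness, and independence of the Gaussian matrices from the observations. They therefore apply unchanged.
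\end{proof}

\section{Lower bound}\label{app:lower}
Both terms in Theorem~\ref{thm:main} already appear for one scalar source. The construction is the standard one from non-Gaussian component analysis \citep{dks,dudeja}, and we include it only to confirm that it lies within our assumptions.

Let $\varphi$ be the standard Gaussian density. Define $g$ by letting $g\varphi$ be a small multiple of the $m$th derivative of a smooth, compactly supported probability density, so that $|g|\le1/2$. The density $(1+g)\varphi$ has the Gaussian moments of all orders below $m$ and a nonzero $m$th cumulant. Let $S_1$ have this density. For a unit vector $u$, let $\mathbb P_u$ be the law of $uS_1+\xi$, where $\xi\sim\mathcal N(0,I-uu^\top)$. This model satisfies Setting~\ref{set:main} and Assumption~\ref{ass:irr} with $k=\sigma=1$, $L=2$ and $\Delta$ depending only on $m$. Its density with respect to $\mathcal N(0,I)$ is $1+g(u^\top x)$.

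\subsection{Lower bound for all estimators}
Since $g$ is Lipschitz and $1+g\ge1/2$,
\[
\operatorname{KL}(\mathbb P_u\|\mathbb P_v)\le2\,\E_{x\sim\mathcal N(0,I)}\big(g(u^\top x)-g(v^\top x)\big)^2\le C|u-v|^2 .
\]
For $p$ above and $\eps$ below absolute constants, a spherical cap of radius $O(\eps)$ contains $e^{\Omega(p)}$ unit vectors with pairwise distances $\|uu^\top-vv^\top\|>2\eps$. By Fano's inequality, reaching error $\eps$ with probability $1/2$ for every $u$ requires $N=\Omega(p/\eps^2)$ observations.

\subsection{Lower bound for low-degree tests}
Let $u$ be uniform on the sphere, and consider the likelihood ratio of $\E_u\mathbb P_u^{\otimes N}$ with respect to $\mathcal N(0,I)^{\otimes N}$. Let $\mathcal L_t$ be its projection onto polynomials of degree at most $t$. Boundedness of $\|\mathcal L_t\|_{L_2}$ is the usual criterion for the failure of tests of degree $t$ \citep{kunisky}.

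The coefficients $c_a$ of $1+g$ in the orthonormal Hermite basis satisfy $c_0=1$, $c_a=0$ for $1\le a<m$, and $\sum_{a\ge m}c_a^2\le1/4$. For independent uniform $u,v$ and $b\ge2$, we have $\E|u^\top v|^b\le(b/p)^{b/2}$. Grouping the Hermite expansion by the number $s$ of nonzero degrees,
\begin{align*}
\|\mathcal L_t\|_{L_2}^2&=\E_{u,v}\sum_{a_1+\dots+a_N\le t}\ \prod_{i=1}^Nc_{a_i}^2(u^\top v)^{a_i}\\
&\le1+\sum_{1\le s\le t/m}\binom Ns4^{-s}\Big(\frac{ms}p\Big)^{ms/2}
\le\sum_{s\ge0}\Big(\frac{Nm\,t^{m/2-1}}{p^{m/2}}\Big)^s .
\end{align*}
This is at most $2$ when $N\le p^{m/2}/(2mt^{m/2-1})$. Tests of polylogarithmic degree therefore need $p^{m/2}$ observations, up to logarithms, to detect that a source is present.

\end{document}
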